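# SignSpan: Instance-Optimal Training-Free Hybrid Attention in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free acceleration of vision and diffusion transformers rests on a decision made for each head: replace softmax attention by a low-rank or sparse operator, or keep it exact. The decision is made by testing one particular approximation, so a failed test does not show that the head is incompressible. We prove that a single algorithm competes with every such replacement. Given a rank $r$ and a mask with $s$ entries per row, SignSpan runs in time $N(s+1)\,\mathrm{poly}(r,1/\varepsilon,1/\delta,\log N)$ per feature on $N$ tokens. Outside an expected fraction $\delta$ of the queries, its error on each query is at most $2+\varepsilon$ times that of any given rank-$r$ matrix with arbitrary corrections on the mask. Nothing is assumed about norms, temperature, head dimension or conditioning, and there is no additive error term. The factor $2$ is optimal for methods that read a subquadratic number of entries. The main step extends the span of the landmark rows by weighted signs of their residuals. Without such an extension, polynomially many landmarks can be needed where SignSpan needs polylogarithmically many. The result follows from a theorem on arbitrary real matrices: a number of rows and columns independent of the matrix size suffices for $(1+\varepsilon)$-optimal $\ell_1$ approximation of almost every row.

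## 1. Introduction

Self-attention [1] dominates the cost of vision and diffusion transformers [2, 3] at high resolution, because it compares every pair of tokens. Many pretrained heads are close to matrices that are much cheaper to apply. To benefit from this, one must find the cheap matrix without first computing the expensive one.

Consider a head with queries and keys $\mathbf Q,\mathbf K\in\mathbb R^{N\times d}$ and values $\mathbf V\in\mathbb R^{N\times d_v}$. Its output is

$$
\mathbf O=\mathbf S\mathbf V,\qquad \mathbf S=\mathbf D^{-1}\mathbf G,\qquad \mathbf G=\exp\!\big(\mathbf Q\mathbf K^\top/\sqrt d\big),\qquad \mathbf D=\operatorname{diag}(\mathbf G\mathbf 1). \tag{1}
$$

Low-rank replacements for $\mathbf S$ have been built from random features [4], learned projections [5] and landmarks [6, 7], and Scatterbrain [8] adds a sparse correction. Near-linear algorithms with small absolute error exist when the norms and the dimension are small [7, 9]. Beyond that regime, Haverbeck et al. [10] rule out every nontrivial uniform guarantee in truly subquadratic time under the Strong Exponential Time Hypothesis (SETH). A general guarantee must therefore depend on how compressible the given head is.

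LoSpAttn, by Palaniappan et al. [11], makes this dependence the basis of a method. It tests a normalized Nyström approximation and a local window on each head and denoising step, and keeps exact attention when neither is accurate. Its bound on the row-wise $\ell_1$ error involves the token norms, a covering radius $h_m$, and an assumed stability constant $M_0$. The bound does not relate the error to the best achievable one. For example, let $\boldsymbol q_i=\boldsymbol k_i=\pm\boldsymbol x$ in a checkerboard pattern, with $\boldsymbol x$ large. Then $\mathbf S$ has rank two, but landmarks pooled over even windows all vanish and the Nyström rows are uniform. This raises the question of whether any fast method can succeed on every head that has a good replacement.

Results on matrix approximation do not answer it. For entrywise $\ell_1$ error, subset selection loses a factor of about $\sqrt r$ [12–14], and the $(1+\varepsilon)$ schemes of [14, 15] take time exponential in $r$. These algorithms read the whole matrix and control only the total error. Sublinear algorithms typically require positive semidefiniteness [16] or incoherence [17]. Partial matrix completion [18] avoids such assumptions by giving up some rows and columns, but measures noise by a global Frobenius bound. Attention adds a further obstacle. Only entries of $\mathbf G$ are cheap, and its unknown row sums can differ by arbitrary factors. A bound on the total error for $\mathbf G$ therefore says little about $\mathbf S$.

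We answer the question by proving a purely multiplicative guarantee for individual rows, from which the unknown row sums cancel. The contributions are the following.

- We give a near-linear algorithm that is within a factor $2+\varepsilon$ of any low-rank matrix with sparse corrections on a given mask, on almost every query and for every input.
- We derive a head-selection rule with a two-sided guarantee. An accepted approximation is accurate, and a rejection shows that no replacement of the prescribed form is much more accurate than the tolerance.
- We show that the factor $2$ cannot be improved by reading few entries, and that no choice of landmarks among the queries gives Nyström attention a comparable guarantee.

## 2. Proposed Method

Section 2.1 presents the algorithm and its guarantee. Section 2.2 treats local windows and unknown sparsity patterns, and Section 2.3 treats head selection.

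We write $\mathbf A_i$ for row $i$ of a matrix $\mathbf A$. Unmarked vector norms and distances are $\ell_1$. A *mask* $\Omega$ lists a set $\Omega_i$ of at most $s$ columns for each row $i$. It may depend on $\mathbf Q$ and $\mathbf K$.

An *$(r,\Omega)$-hybrid* is a matrix $\mathbf T=\mathbf L+\mathbf E$ with $\operatorname{rank}\mathbf L\le r$ and $\mathbf E$ supported on $\Omega$. The entries of $\mathbf L$ and $\mathbf E$ are unrestricted. For suitable $r$ and $\Omega$, this class contains both branches of LoSpAttn and the operators of [4–8], however they were fitted. The row error $\|\mathbf S_i-\mathbf T_i\|$ equals the largest output error for query $i$ over values in $[-1,1]$.

### 2.1. Landmark Attention with Residual Signs

All landmark rows are sampled uniformly and independently. We begin with the span $\mathcal W_0$ of $m_0$ rows of $\mathbf G$. A set $C$ of frequently masked or otherwise unusable columns is set aside for exact evaluation.

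For a row $i$, let $\mathbf z_i^0\in\mathcal W_0$ minimize, within a factor $2$, the error

$$
R_i=\sum_{j\notin C\cup\Omega_i}|G_{ij}-z^0_{ij}|.
$$

Its *normalized residual* $\boldsymbol\rho_i$ is defined on the columns outside $C$ by

$$
\rho_{ij}=(G_{ij}-z^0_{ij})/R_i\quad(j\notin\Omega_i),\qquad \rho_{ij}=0\quad(j\in\Omega_i), \tag{2}
$$

with $\boldsymbol\rho_i=\mathbf 0$ if $R_i=0$. Residuals are computed only for landmark rows.

The span $\mathcal W_0$ is accurate only up to a factor of order $\sqrt r$. To remove this factor, we build a second subspace $\mathcal B$ using the duality formula

$$
\operatorname{dist}(\boldsymbol\rho,\mathcal B)=\max\{\langle\mathbf g,\boldsymbol\rho\rangle:\ \mathbf g\perp\mathcal B,\ \|\mathbf g\|_\infty\le1\}. \tag{3}
$$

A maximizer $\mathbf g$ is the sign of the regression residual wherever that residual is nonzero. We add the entrywise product $\boldsymbol\mu\odot\mathbf g$ to $\mathcal B$, where $\boldsymbol\mu$ is the average magnitude of the sampled residuals. Successive sign vectors are then orthogonal in the inner product weighted by $\boldsymbol\mu$. Only a few of them can correlate strongly with a fixed low-dimensional subspace.

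Finally, each row is fitted from $c$ of its entries. The map $\boldsymbol\Pi$ samples and rescales these coordinates according to the $\ell_1$ Lewis weights of the subspace [19–21], as described in Appendix A.

For $r\ge1$ and $\varepsilon,\delta\in(0,1)$, the parameters are

$$
\begin{gathered}
\varepsilon_0=\varepsilon/22,\qquad \delta_0=\delta/7,\qquad \lambda=5\sqrt r,\qquad m_0=\lceil 3r/\delta_0\rceil,\qquad k=r+m_0,\\
m=\Big\lceil\Big(\frac{8k\lambda}{\varepsilon_0\delta_0}\Big)^2\Big\rceil,\qquad
c=\Big\lceil C_0\frac{k+m}{\varepsilon_0^2}\log\frac{k+m}{\varepsilon_0\delta_0}\Big\rceil,\qquad
p=\frac{\varepsilon_0\delta_0}{\lambda c},
\end{gathered}\tag{4}
$$

where $C_0\ge1$ is an absolute constant. None of them depends on $N$, $d$ or the data.

> **Algorithm 1: SignSpan Attention**
>
> **Require:** $\mathbf Q,\mathbf K,\mathbf V$, mask $\Omega$, rank $r$, accuracies $\varepsilon,\delta$.
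>
> 1. Sample $m_0$ rows. Let $C$ contain the columns masked in one of them, and the columns masked in more than a fraction $p$ of all rows. In Steps 1–4, restrict all vectors to the columns outside $C$. Let $\mathcal W_0$ be the span of the sampled rows of $\mathbf G$.
> 2. Sample $m$ rows and let $\boldsymbol\mu$ be the average of their vectors $|\boldsymbol\rho_i|$.
> 3. Set $\mathcal B_0=\{\mathbf 0\}$. For $t=1,\dots,m$, sample a row $i_t$ and solve (3) for $(\boldsymbol\rho_{i_t},\mathcal B_{t-1})$ within additive error $m^{-1/2}$. With the feasible solution $\mathbf g_t$, set $\mathcal B_t=\mathcal B_{t-1}+\operatorname{span}(\boldsymbol\mu\odot\mathbf g_t)$.
> 4. Set $\mathcal W=\mathcal W_0+\mathcal B_m$ and draw $\boldsymbol\Pi$. For every row $i$, find $\mathbf z_i\in\mathcal W$ minimizing $\|\boldsymbol\Pi(\mathbf G_i-\mathbf z_i)\|$ within a factor $1+\varepsilon_0\delta_0$.
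> 5. Let $\widehat{\mathbf G}_i$ equal $\mathbf G_i$ on $C\cup\Omega_i$ and $\mathbf z_i$ elsewhere. Set
> $$\omega_i=\sum_{j\in C\cup\Omega_i}G_{ij}+\|\boldsymbol\Pi\mathbf z_i\|,\qquad \nu_i=\max\{\langle\widehat{\mathbf G}_i,\mathbf 1\rangle,\ (1-2\varepsilon_0)\omega_i\}.$$
> 6. **Return** $\widehat{\mathbf S}\mathbf V$, where $\widehat{\mathbf S}_i=\widehat{\mathbf G}_i/\nu_i$, or $\mathbf 0$ if $\nu_i=0$.

Each $\mathbf z_i$ is stored by its coefficients in a basis of $\mathcal W$, so no $N\times N$ matrix is formed. As in LoSpAttn, the final division removes the unknown scale of each row. The second term in $\nu_i$ protects this division against cancellation in the row sum.

**Theorem 1 (Instance-Optimal Attention).** *Let $\mathbf Q,\mathbf K$ and $\Omega$ be arbitrary. Fix any $(r,\Omega)$-hybrid $\mathbf T$, which may depend on the input but not on the algorithm's random choices. With probability at least $1-\delta$ over these choices and a uniformly random row $i$,*

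$$
\|\widehat{\mathbf S}_i-\mathbf S_i\|\le(2+\varepsilon)\,\|\mathbf T_i-\mathbf S_i\|. \tag{5}
$$

*With probability at least $1-\delta$, every row also satisfies $\|\widehat{\mathbf S}_i\|\le1+\varepsilon$. In exact arithmetic, Algorithm 1 uses*

$$N(s+1)(d+d_v)\cdot\mathrm{poly}(r,1/\varepsilon,1/\delta,\log N)$$

*operations.*

The part of the proof that precedes normalization uses no property of the exponential kernel.

**Theorem 2 (Row-Wise Optimal Approximation).** *Let $\mathbf A$ be any real rectangular matrix, $\Omega$ any mask, and $\mathbf L$ any fixed matrix of rank at most $r$. Applied to $\mathbf A$, Steps 1–4 read $m_0+2m=\mathcal O(r^3\varepsilon^{-2}\delta^{-4})$ rows and $c$ columns, and produce $|C|\le s(m_0+1/p)$. With probability at least $1-\delta$ over the algorithm and a uniformly random row $i$,*

$$
\sum_{j\notin C\cup\Omega_i}|A_{ij}-z_{ij}|\le(1+\varepsilon)\sum_{j\notin\Omega_i}|A_{ij}-L_{ij}|. \tag{6}
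$$

For an empty mask, $C$ is empty and (6) compares entire rows. All proofs are given in the appendix.

### 2.2. Local Windows and Unknown Sparsity

For a general mask, the set $C$ increases the exact work by a polynomial factor in the parameters. Local windows avoid this through a partition into rectangles, an idea used for hierarchical matrices [22] and masked approximation [23].

**Corollary 1 (Local Windows).** *Let $\Omega=\{(i,j):|i-j|\le b\}$ with $b\ge1$. The guarantee (5) can be achieved with at most $3b$ exactly retained entries per row, in time*

$$\mathcal O\big(Nb(d+d_v)\big)+N(d+d_v)\cdot\mathrm{poly}(r,1/\varepsilon,1/\delta,\log N).$$

To compare with hybrids on other masks, define

$$
\mathcal E(\mathbf T)=\frac1N\sum_i\min\{2,\|\mathbf S_i-\mathbf T_i\|\},\qquad
\mathrm{OPT}(r,\Omega)=\inf_{(r,\Omega)\text{-hybrids }\mathbf T}\mathcal E(\mathbf T). \tag{7}
$$

The cap has no effect when $\mathbf T$ is row-stochastic. Theorem 1 gives $\mathbb E\,\mathcal E(\widehat{\mathbf S})\le(2+\varepsilon)\mathrm{OPT}(r,\Omega)+2\delta$.

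**Proposition 1 (Unknown Sparsity).** *Suppose $\Omega$ contains every entry with $S_{ij}>\tau$. Let $\mathbf T=\mathbf L+\mathbf E$, where $\operatorname{rank}\mathbf L\le r$ and $\mathbf E$ has at most $s'$ nonzero entries per row, in any positions. Then*

$$\mathrm{OPT}(r,\Omega)\le\mathcal E(\mathbf T)+6\sqrt{rs'\tau}.$$

Any routine that lists the large entries of $\mathbf S$ therefore makes SignSpan competitive with all low-rank plus sparse matrices. That retrieval problem is itself hard in the worst case under SETH [10].

### 2.3. Head Selection with a Two-Sided Guarantee

The mean error of a candidate can be estimated on a few exact rows. Together with Theorem 1, this gives a selection rule that can be run on each input and at each denoising step.

> **Algorithm 2: Head Selection**
>
> **Require:** a head, mask $\Omega$, rank $r$, accuracy $\varepsilon$, tolerance $\eta$, slack $\gamma\in(0,1)$, failure probability $\alpha$.
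>
> 1. Run Algorithm 1 independently $h=\lceil\log_2(2/\alpha)\rceil$ times with $\delta=\gamma/4$.
> 2. Estimate $\mathcal E$ for each result on $\lceil2\gamma^{-2}\ln(4h/\alpha)\rceil$ fresh random rows of $\mathbf S$.
> 3. Let $\widehat{\mathbf S}$ have the smallest estimate $\widehat{\mathcal E}$.
> 4. **Accept** $\widehat{\mathbf S}$ if $\widehat{\mathcal E}\le\eta$. Otherwise use exact attention.

**Corollary 2 (Head Selection).** *With probability at least $1-\alpha$, acceptance implies $\mathcal E(\widehat{\mathbf S})\le\eta+\gamma$, and rejection implies $\mathrm{OPT}(r,\Omega)>(\eta-2\gamma)/(2+\varepsilon)$.*

A rejection is thus a statement about the head. It bounds the error of every $(r,\Omega)$-hybrid, including one obtained by training.

**Inference and computational complexity.** Selection takes near-linear time, and the quadratic cost is paid only for rejected heads. With an empty mask, answering a query requires $c$ keys, the basis of $\mathcal W$ on those keys, and the product of that basis with $[\mathbf V,\mathbf 1]$. The size of this state is independent of $N$.

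## 3. Comparisons and Lower Bounds

The comparisons below are between proved guarantees. We report no experiments.

### 3.1. Comparison Results

**Table 1.** Guarantees for approximating an attention matrix. The first two cover every query under assumptions on the input. Theorem 1 removes the assumptions and permits a fraction $\delta$ of exceptions.

| Method | Assumptions | Error | Cost in $N$ |
|---|---|---|---|
| LoSpAttn [11] | norms $\le R_0$, stability $\le M_0$ | $R_0(1+M_0)h_m/\sqrt d$ | linear |
| WildCat [7], Alman–Song [9] | small norms and dimension | vanishing absolute error | near-linear |
| Subset selection [14] | none | $\widetilde{\mathcal O}(\sqrt r)\times$ optimal total error | reads all entries |
| Approximation scheme [14] | none | $(1+\varepsilon)\times$ optimal total error | $\mathrm{poly}(N)+2^{\mathrm{poly}(r/\varepsilon)}$ |
| **SignSpan** | none | $(2+\varepsilon)\times$ any hybrid, row by row | near-linear |

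### 3.2. What Cannot Be Removed

**Nonlinear use of the landmarks.** When the landmarks are queries, every row of a normalized Nyström approximation is a linear combination of landmark rows of $\mathbf S$. The next result shows that this restriction is costly for every choice of such landmarks and coefficients. It adapts the low-rank-plus-identity construction of [12] to softmax heads of logarithmic dimension.

**Theorem 3 (Separation from Nyström Attention).** *For every $\eta\in(0,1/2)$ there is a constant $D_\eta$ such that, for every sufficiently large power of two $N$, some head with $d=\log_2N$ has both properties below.*

1. *A matrix of rank at most $(\log_2N)^{D_\eta}$ has error at most $2\eta$ in every row.*
2. *Every matrix whose rows lie in the span of $n'$ rows of $\mathbf S$ has error at least $1/2$ on a fraction at least $1-n'N^{-\eta^2/12}$ of the rows.*

On these heads, SignSpan reaches error $5\eta$ on all but a fixed small fraction of the rows with polylogarithmically many landmarks.

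**The factor two.** Theorem 2 has factor $1+\varepsilon$, and normalization doubles it. This loss is unavoidable because unread entries can hide mass.

**Theorem 4 (Optimality of the Factor).** *Let $\varepsilon>0$ and $N>2/\varepsilon$. Consider a randomized algorithm that sees the head only through at most $N^2/4$ entries of $\mathbf G$. There are a head and a rank-one matrix $\mathbf T$ for which*

$$\Pr\big[\|\widehat{\mathbf S}_i-\mathbf S_i\|>(2-\varepsilon)\|\mathbf T_i-\mathbf S_i\|\big]\ge1/4,$$

*where $i$ is a uniformly random row.*

**The exceptional rows.** A rank-one matrix can reproduce any one row exactly. A version of (5) valid for each fixed row with probability $2/3$ would therefore compute exact attention after $\mathcal O(\log N)$ repetitions. Under SETH, this is impossible in truly subquadratic time [9, 10].

## 4. Conclusion

Whenever an attention head is close to a low-rank matrix outside a given sparse mask, a comparably accurate replacement can be found in near-linear time without training. The comparison holds query by query, needs no geometric or stability assumption, and has the best constant available from sampled entries. It also makes the decision to keep a head exact provably justified.

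There are several limitations. The polynomial overhead in (4) is far too large for current token counts, and we do not claim that it is optimal. The analysis uses exact arithmetic. It concerns the row-wise $\ell_1$ error of LoSpAttn's theorem, rather than the Frobenius error of its calibration. Reducing the landmark count to nearly linear in $r$ remains open.

# Appendix

Appendix A proves Theorem 2, and Appendix B deduces Theorem 1. Appendix C proves the statements of Sections 2.2 and 2.3. Appendix D proves the lower bounds.

## A. Proof of Theorem 2

We use two known facts.

**Fact 1 (Coordinate weights).** *For every subspace $\mathcal U\subseteq\mathbb R^N$ there are $w_j\ge0$ with $\sum_jw_j\le\dim\mathcal U$ and $|u_j|\le w_j\|\mathbf u\|$ for all $\mathbf u\in\mathcal U$.*

Indeed, an Auerbach basis consists of unit vectors $\mathbf v_a$ in which every $\mathbf u$ has coefficients of magnitude at most $\|\mathbf u\|$. Take $\mathbf w=\sum_a|\mathbf v_a|$.

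**Fact 2 (Lewis sampling; [19, Theorem 2.3] and [20, Lemma 4.1]).** *Let $\mathcal W\subseteq\mathbb R^N$ have dimension at most $k+m$, and let $c$ be as in (4). Draw $c$ coordinates independently, with probabilities $q_j$ proportional to constant-factor estimates of the $\ell_1$ Lewis weights of $\mathcal W$. Let $\boldsymbol\Pi\mathbf x$ list the numbers $x_j/(cq_j)$ at the drawn coordinates. Each statement below holds with probability at least $1-\delta_0$.*

*(i) For all $\mathbf z\in\mathcal W$, $(1-\varepsilon_0)\|\mathbf z\|\le\|\boldsymbol\Pi\mathbf z\|\le(1+\varepsilon_0)\|\mathbf z\|$.*

*(ii) For a fixed $\mathbf y$ with nearest point $\mathbf z^*\in\mathcal W$, and all $\mathbf z\in\mathcal W$,*

$$\|\mathbf y-\mathbf z\|-\|\mathbf y-\mathbf z^*\|\le\|\boldsymbol\Pi(\mathbf y-\mathbf z)\|-\|\boldsymbol\Pi(\mathbf y-\mathbf z^*)\|+\varepsilon_0\|\mathbf z-\mathbf z^*\|.$$

*The estimates can be computed in $N\,\mathrm{poly}(k+m,\log N)$ operations.*

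If $\mathcal W=\{\mathbf 0\}$, we take $\boldsymbol\Pi$ to be the zero map, and both statements are trivial.

### A.1. A coarse bound for each row

The first lemma is a row-wise form of the sampling arguments in [13, 14]. Its proof uses the trace–rank inequality, as in [24].

**Lemma 1.** *Let $\operatorname{rank}\mathbf L\le r$, and attach a number $e_i\ge0$ to each row. Draw $i_1,\dots,i_{m_0},i$ uniformly and independently. With probability at least $1-3r/(m_0+1)$, there are coefficients $a_t$ with*

$$\mathbf L_i=\sum_ta_t\mathbf L_{i_t},\qquad\sum_t|a_t|e_{i_t}\le\sqrt{2r}\,e_i.$$

*Proof.* Call one of the $m_0+1$ draws *exposed* if it has no such representation in terms of the others. By exchangeability, it suffices to show that at most $3r$ draws are exposed.

An exposed draw with $e=0$ is outside the span of the other draws with $e=0$. There are at most $r$ of these.

Now pass to the quotient by the span of all draws with $e=0$. For each remaining draw, let $\mathbf x_t$ be the image of its row divided by its number $e$. If draw $t$ is exposed, then $\mathbf x_t$ lies outside $\sqrt{2r}$ times the symmetric convex hull of the other $\mathbf x_u$. Separation gives a linear functional $f_t$ with

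$$f_t(\mathbf x_t)=1,\qquad |f_t(\mathbf x_u)|\le(2r)^{-1/2}\quad(u\ne t).$$

Suppose there are $h$ such draws. The $h\times h$ matrix $\mathbf F=(f_t(\mathbf x_u))$ has rank at most $r$, so

$$h^2=(\operatorname{tr}\mathbf F)^2\le r\|\mathbf F\|_F^2\le rh+h^2/2.$$

Hence $h\le2r$. $\square$

### A.2. The subspace of residual signs

The next lemma is the main step. Its use of orthogonality is related to the energy arguments in weak regularity [25] and greedy matrix approximation [26]. The difficulty is that $\boldsymbol\mu$ is estimated from samples and need not dominate the competing subspace.

**Lemma 2.** *Let $(\boldsymbol\rho,\mathbf u)$ be a random pair with $\|\boldsymbol\rho\|\le1$, where $\mathbf u$ lies in a fixed subspace $\mathcal U$ of dimension at most $k$. Run Steps 2 and 3 on independent copies of $\boldsymbol\rho$. For a fresh pair,*

$$\mathbb E\big(\operatorname{dist}(\boldsymbol\rho,\mathcal B_m)-\|\boldsymbol\rho-\mathbf u\|\big)_+\le8k/\sqrt m. \tag{8}$$

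*Proof.* Replace $\mathbf u$ by $\mathbf 0$ whenever $\|\boldsymbol\rho-\mathbf u\|>\|\boldsymbol\rho\|$. This can only increase the left side of (8). Now $\|\mathbf u\|\le2$, and Fact 1 gives $|u_j|\le2w_j$ with $\sum_jw_j\le k$.

Let $(\boldsymbol\rho_t,\mathbf u_t)$ be the pair drawn in round $t$ of Step 3, and put

$$\Delta_t=\big(\operatorname{dist}(\boldsymbol\rho_t,\mathcal B_{t-1})-\|\boldsymbol\rho_t-\mathbf u_t\|\big)_+,\qquad\chi_t=\mathbb 1[\Delta_t>0].$$

This pair is independent of $\mathcal B_{t-1}$, and $\mathcal B_{t-1}\subseteq\mathcal B_m$. The left side of (8) is therefore at most $\mathbb E\Delta_t$ for every $t$.

Write $\overline{\mathbb E}X_t=\mathbb E[\frac1m\sum_tX_t\mid\boldsymbol\mu]$, and define

$$a_j=\overline{\mathbb E}\,\chi_t|u_{tj}|,\qquad J=\{j:a_j<4\mu_j\}.$$

The set $J$ is determined by $\boldsymbol\mu$, and $\mu_j>0$ on $J$. Let $\mathbf v_t$ equal $\mathbf u_t$ on $J$ and zero elsewhere. By the choice of $\mathbf g_t$,

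$$\operatorname{dist}(\boldsymbol\rho_t,\mathcal B_{t-1})\le\langle\mathbf g_t,\boldsymbol\rho_t\rangle+m^{-1/2}\le\|\boldsymbol\rho_t-\mathbf v_t\|+\langle\mathbf g_t,\mathbf v_t\rangle+m^{-1/2}.$$

It follows that

$$\Delta_t\le\chi_t\big(\|\boldsymbol\rho_t-\mathbf v_t\|-\|\boldsymbol\rho_t-\mathbf u_t\|\big)+\chi_t\langle\mathbf g_t,\mathbf v_t\rangle+m^{-1/2}. \tag{9}$$

**The discarded columns.** Put $\pi_j=\mathbb E\min\{|\rho_j|,2w_j\}$. For real $x,y$,

$$|x|-|x-y|\le2\min\{|x|,|y|\}-|y|.$$

Since $\boldsymbol\rho_t$ is independent of $\boldsymbol\mu$, the first term of (9) has $\overline{\mathbb E}$-value at most

$$\sum_{j\notin J}(2\pi_j-a_j)\le2\sum_j(\pi_j-2\mu_j)_+.$$

Let $\mu_j'\le\mu_j$ be the average of $\min\{|\rho_j|,2w_j\}$ over the samples of Step 2. It has mean $\pi_j$ and variance at most $2w_j\pi_j/m$. Columns with $\pi_j=0$ contribute nothing. For the others,

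$$(\pi_j-2\mu_j')_+\le(\pi_j-\mu_j')^2/\pi_j.$$

The first term of (9) thus contributes at most $2\sum_j2w_j/m\le4k/m$ in expectation.

**The retained columns.** Let $\mathbf h_t=\sqrt{\boldsymbol\mu}\odot\mathbf g_t$. For $t'<t$ we have $\boldsymbol\mu\odot\mathbf g_{t'}\in\mathcal B_{t-1}$, so $\langle\mathbf h_t,\mathbf h_{t'}\rangle=0$. Also $\|\mathbf h_t\|_2^2\le\sum_j\mu_j\le1$.

Let $\mathbf y_t$ have entries $u_{tj}/\sqrt{\mu_j}$ on $J$ and zero elsewhere. Given $\boldsymbol\mu$, all the $\mathbf y_t$ lie in one fixed subspace of dimension at most $k$. If $\mathbf P$ is the orthogonal projector onto it, Bessel's inequality gives

$$\langle\mathbf g_t,\mathbf v_t\rangle=\langle\mathbf P\mathbf h_t,\mathbf y_t\rangle,\qquad\sum_t\|\mathbf P\mathbf h_t\|_2^2\le k.$$

By the definition of $J$,

$$\overline{\mathbb E}\,\chi_t\|\mathbf y_t\|_2^2\le\sum_{j\in J}2w_ja_j/\mu_j\le8k.$$

By Cauchy–Schwarz, the second term of (9) contributes at most $\sqrt{k/m}\,\sqrt{8k}$.

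The three contributions sum to $4k/m+\sqrt8\,k/\sqrt m+1/\sqrt m\le8k/\sqrt m$. $\square$

### A.3. Completing the proof

There are at most $sm_0$ columns masked in the rows of Step 1. Counting masked entries shows that at most $s/p$ columns are masked in more than a fraction $p$ of the rows. This proves the bound on $|C|$.

Let $e_i=\sum_{j\notin\Omega_i}|A_{ij}-L_{ij}|$. From now on, vectors are restricted to the columns outside $C$. For the test row $i$, let $\|\cdot\|_{\rm on}$ and $\|\cdot\|_{\rm off}$ sum over the remaining columns inside and outside $\Omega_i$.

Let $\mathcal U$ be the sum of $\mathcal W_0$ and the row space of $\mathbf L$, so $\dim\mathcal U\le k$. Define

$$\mathbf u_i=(\mathbf L_i-\mathbf z_i^0)/R_i\in\mathcal U,\qquad\mathbf y_i=\mathbf z_i^0+R_i\boldsymbol\rho_i,$$

with $\mathbf u_i=\mathbf 0$ if $R_i=0$. The vector $\mathbf y_i$ agrees with $\mathbf A_i$ off the mask. Let $\mathbf z^*$ be a nearest point to $\mathbf y_i$ in $\mathcal W$.

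The row $i$ is independent of all samples taken by the algorithm. Each of the following seven events fails with probability at most $\delta_0$.

**(a)** $R_i\le\lambda e_i$. With the coefficients of Lemma 1,

$$\mathbf A_i-\sum_ta_t\mathbf A_{i_t}=(\mathbf A_i-\mathbf L_i)-\sum_ta_t(\mathbf A_{i_t}-\mathbf L_{i_t}).$$

The masks of the rows $i_t$ lie in $C$, so the right side has off-mask norm at most $(1+\sqrt{2r})e_i$. Thus $R_i\le2(1+\sqrt{2r})e_i\le\lambda e_i$.

**(b)** Every $\mathbf u\in\mathcal U+\mathcal W$ satisfies $\|\mathbf u\|_{\rm on}\le(\varepsilon_0/\lambda)\|\mathbf u\|$. Apply Fact 1 to this space, whose dimension is at most $k+m\le c$. Each remaining column lies in $\Omega_i$ with probability at most $p$, so $\mathbb E\sum_{j\in\Omega_i}w_j\le pc$. Markov's inequality gives the claim.

**(c)** $\operatorname{dist}(\boldsymbol\rho_i,\mathcal B_m)\le\|\boldsymbol\rho_i-\mathbf u_i\|+\varepsilon_0/\lambda$. Condition on Step 1, and apply Lemma 2 and Markov's inequality.

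**(d)** No coordinate drawn for $\boldsymbol\Pi$ lies in $\Omega_i$. This fails with probability at most $pc\le\delta_0$.

**(e)** Fact 2(i) holds.

**(f)** Fact 2(ii) holds for $\mathbf y_i$.

**(g)** $\|\boldsymbol\Pi(\mathbf y_i-\mathbf z^*)\|\le\|\mathbf y_i-\mathbf z^*\|/\delta_0$. This follows from $\mathbb E\|\boldsymbol\Pi\mathbf x\|\le\|\mathbf x\|$ for fixed $\mathbf x$.

Assume all seven events. If $R_i>0$, then $R_i\|\boldsymbol\rho_i-\mathbf u_i\|_{\rm off}\le e_i$. Since $\boldsymbol\rho_i$ vanishes on the mask, (b) and (a) give

$$R_i\|\boldsymbol\rho_i-\mathbf u_i\|_{\rm on}\le\frac{2\varepsilon_0}{\lambda}R_i\|\mathbf u_i\|_{\rm off}\le\frac{2\varepsilon_0}{\lambda}(e_i+R_i)\le3\varepsilon_0e_i.$$

Combining this with (c) and (a),

$$\|\mathbf y_i-\mathbf z^*\|\le R_i\operatorname{dist}(\boldsymbol\rho_i,\mathcal B_m)\le(1+4\varepsilon_0)e_i.$$

If $R_i=0$, then $\mathbf y_i\in\mathcal W$ and the same bound holds.

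By (d), $\boldsymbol\Pi\mathbf A_i=\boldsymbol\Pi\mathbf y_i$, so Step 4 fits $\mathbf y_i$. Its accuracy and (g) imply

$$\|\boldsymbol\Pi(\mathbf y_i-\mathbf z_i)\|-\|\boldsymbol\Pi(\mathbf y_i-\mathbf z^*)\|\le\varepsilon_0\|\mathbf y_i-\mathbf z^*\|.$$

Insert this into (f) and use $\|\mathbf z_i-\mathbf z^*\|\le\|\mathbf y_i-\mathbf z_i\|+\|\mathbf y_i-\mathbf z^*\|$. Since $\varepsilon_0\le1/16$,

$$\|\mathbf A_i-\mathbf z_i\|_{\rm off}\le\|\mathbf y_i-\mathbf z_i\|\le\frac{1+2\varepsilon_0}{1-\varepsilon_0}(1+4\varepsilon_0)e_i\le(1+8\varepsilon_0)e_i. \tag{10}$$

The total failure probability is at most $7\delta_0=\delta$. $\square$

## B. Proof of Theorem 1

**Accuracy.** Write $\mathbf T=\mathbf L+\mathbf E$, and apply Appendix A to $\mathbf G$ with the competitor $\mathbf D\mathbf L$, whose rank is at most $r$. Put $\mathbf x=\widehat{\mathbf G}_i/D_{ii}$. On events (a)–(g), dividing (10) by $D_{ii}$ gives

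$$\eta_i:=\|\mathbf x-\mathbf S_i\|\le(1+8\varepsilon_0)\|\mathbf T_i-\mathbf S_i\|.$$

Event (e) alone gives $\omega_i\ge(1-\varepsilon_0)\|\widehat{\mathbf G}_i\|$ for every row. Hence

$$\nu_i\ge(1-3\varepsilon_0)\|\widehat{\mathbf G}_i\|, \tag{11}$$

which proves $\|\widehat{\mathbf S}_i\|\le1+\varepsilon$.

Events (b) and (e) give $\omega_i\le\frac{1+\varepsilon_0}{1-\varepsilon_0}\|\widehat{\mathbf G}_i\|\le\|\widehat{\mathbf G}_i\|/(1-2\varepsilon_0)$. Therefore $\nu=\nu_i/D_{ii}$ satisfies

$$1-\eta_i\le\langle\mathbf x,\mathbf 1\rangle\le\nu\le\|\mathbf x\|\le1+\eta_i.$$

If $\nu=0$, then (11) gives $\mathbf x=\widehat{\mathbf S}_i=\mathbf 0$, and the error is $\eta_i$. Otherwise, by (11),

$$\|\widehat{\mathbf S}_i-\mathbf S_i\|\le\eta_i+\frac{\|\mathbf x\|}{\nu}|1-\nu|\le\Big(1+\frac1{1-3\varepsilon_0}\Big)\eta_i\le(2+4\varepsilon_0)\eta_i.$$

Since $(2+4\varepsilon_0)(1+8\varepsilon_0)\le2+22\varepsilon_0$, this proves (5).

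**Cost of a regression.** An $\ell_1$ regression with $n$ coordinates and $k'$ variables, together with its dual (3), can be solved to relative accuracy $\mathcal O(\xi)$ in $n\,\mathrm{poly}(k',\log(n/\xi))$ operations. We recall the standard argument.

Let $\mathbf X$ be an orthonormal basis. Replace the target by its least-squares residual $\mathbf y$. If it vanishes, both problems are solved, so scale it to $\|\mathbf y\|_2=1$. Put

$$\mathbf f=\mathbf y-\mathbf X\boldsymbol\beta,\qquad\zeta=\xi/n,\qquad F(\boldsymbol\beta)=\sum_j(f_j^2+\zeta^2)^{1/2}.$$

Then $\|\mathbf f\|\ge1$. The convex function $F$ has a $\zeta^{-1}$-Lipschitz gradient and a minimizer of Euclidean norm at most $\sqrt n+2$. The ellipsoid method therefore reaches $\|\nabla F\|_2\le\zeta$ within the stated time.

At that point, the vector $g_j=f_j/(f_j^2+\zeta^2)^{1/2}$ satisfies

$$\|\mathbf g\|_\infty\le1,\qquad\|\mathbf X^\top\mathbf g\|_2\le\zeta,\qquad\langle\mathbf g,\mathbf f\rangle\ge\|\mathbf f\|-\xi.$$

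Thus $(\mathbf g-\mathbf X\mathbf X^\top\mathbf g)/(1+\zeta)$ is exactly feasible for (3) and has value at least $(1-3\xi)\|\mathbf f\|$. This certifies both the primal and the dual solution.

**Total cost.** The algorithm evaluates at most $N(m_0+2m+c+s+|C|)$ entries of $\mathbf G$, at cost $\mathcal O(d)$ each. It solves $3m$ regressions with at most $N$ coordinates and $N$ regressions with $c$ coordinates. Each has at most $k+m$ variables.

To form the output, multiply a basis of $\mathcal W$ by $[\mathbf V,\mathbf 1]$ once. Apply each row's coefficients to this product, and correct the at most $s+|C|$ exact entries. With (4), this gives the stated bound. $\square$

## C. Proofs for Masks and Head Selection

**Proof of Corollary 1.** Divide the indices into consecutive intervals of length $b$, the last possibly shorter, and merge them dyadically. Evaluate exactly all pairs in equal or adjacent leaf intervals. This covers $\Omega$ with at most $3b$ entries per row.

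Every other pair lies in a unique rectangle $I\times I'$, where $I$ and $I'$ are distinct nonadjacent intervals on one level and their parents are adjacent. Each interval has at most three such partners. Each row and each column therefore meets at most $h=\mathcal O(\log N)$ rectangles.

On each rectangle, $\mathbf T$ has rank at most $r$. Run Steps 1–4 there with an empty mask and failure probability $\delta/h$. The expected number of rows for which one of (a)–(g) fails in some rectangle is at most $\sum_{I\times I'}|I|\delta/h\le\delta N$.

For every other row, sum (10) over its rectangles. Define $\omega_i$ as the exactly evaluated mass plus the sum of the terms $\|\boldsymbol\Pi\mathbf z_i\|$ over those rectangles. The normalization argument of Appendix B then applies unchanged. The running time follows from $\sum_{I\times I'}(|I|+|I'|)\le2hN$. $\square$

**Proof of Proposition 1.** Put $p'=\sqrt{s'\tau/(2r)}$. The claim is immediate if $p'=0$ or $p'>1$, so assume $0<p'\le1$.

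Let $H$ be the set of columns in which $\mathbf E$ is nonzero in more than $p'N$ rows. Then $|H|\le s'/p'$. Let $\mathbf L'$ be $\mathbf L$ with these columns set to zero. Take the weights of Fact 1 for its row space, which vanish on $H$, and put $\kappa_i=\sum_{j\in\operatorname{supp}\mathbf E_i}w_j$. The average of $\kappa_i$ is at most $p'r$.

Let $e_i=\|\mathbf S_i-\mathbf T_i\|$. If $e_i>1$ or $\kappa_i>1/2$, replace $\mathbf L_i'$ by zero. Its error is then at most $1\le\min\{2,e_i\}+2\kappa_i$.

Otherwise, $\mathbf L'_i$ has norm at most $2$ outside $\operatorname{supp}\mathbf E_i$, and hence at most $4\kappa_i$ inside it. Every entry of $\mathbf S$ outside $\Omega$ is at most $\tau$, so

$$\sum_{j\notin\Omega_i}|S_{ij}-L'_{ij}|\le e_i+\tau(|H|+s')+4\kappa_i.$$

The matrix equal to $\mathbf S$ on $\Omega$ and to $\mathbf L'$ elsewhere is an $(r,\Omega)$-hybrid. Its mean error is at most

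$$\mathcal E(\mathbf T)+2\tau s'/p'+4p'r=\mathcal E(\mathbf T)+4\sqrt{2rs'\tau}.\qquad\square$$

**Proof of Corollary 2.** Fix a hybrid $\mathbf T$. By Theorem 1 and Markov's inequality, with probability at least $1/2$ a run violates (5) on at most $\gamma N/2$ rows. In that case $\mathcal E(\widehat{\mathbf S})\le(2+\varepsilon)\mathcal E(\mathbf T)+\gamma$. Taking a decreasing minimizing sequence gives the same statement with $\mathrm{OPT}(r,\Omega)$ in place of $\mathcal E(\mathbf T)$.

Some run satisfies this bound with probability at least $1-\alpha/2$. By Hoeffding's inequality, all $h$ estimates are within $\gamma$ of the true errors with probability at least $1-\alpha/2$. On both events,

$$\mathcal E(\widehat{\mathbf S})-\gamma\le\widehat{\mathcal E}\le(2+\varepsilon)\mathrm{OPT}(r,\Omega)+2\gamma,$$

which gives both claims. $\square$

## D. Proofs of the Lower Bounds

**Proof of Theorem 3.** Write $N=2^{\ell+1}$, and let $n$ be the largest power of two not exceeding $\exp(\eta^2\ell/16)$. For large $\ell$, we have $n\ge N^{\eta^2/12}$. By Hoeffding's inequality and a union bound, there are $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n\in\{\pm1\}^\ell$ whose normalizations $\mathbf x_t=\boldsymbol\sigma_t/\sqrt\ell$ satisfy $|\langle\mathbf x_t,\mathbf x_u\rangle|\le\eta/2$ for $t\ne u$.

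Absorb the factor $1/\sqrt d$ into the queries. The tokens in $\mathbb R^{\ell+1}$ are as follows.

- The queries are $(\mathbf x_t,1)$, each repeated $N/n$ times.
- The *cube keys* are $(\mathbf y,0)$ for $\mathbf y\in\{\pm1\}^\ell$.
- *Group* $t$ consists of $2^\ell/n$ copies of the key $(\Lambda\mathbf x_t,a-\Lambda)$, where $\Lambda=2\ln(4n)$.

Restricted to the cube keys and normalized, a query of type $t$ has the attention distribution

$$P_t(\mathbf y)=2^{-\ell}\prod_{l=1}^\ell(1+\theta\sigma_{tl}y_l),\qquad\theta=\tanh(\ell^{-1/2}).$$

Its total weight on the cube does not depend on $t$, and its logit on group $t$ is $a$. Choose $a$ so that the weights of group $t$ and the cube are in the ratio $\eta:(1-\eta)$.

The logits on other groups are at most $a-\Lambda/2$. Together, those groups have at most a quarter of the weight of group $t$. A row of type $t$ is therefore within $\eta/2$ of

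$$\mathbf S_t^\circ=(1-\eta)P_t+\eta F_t,$$

where $F_t$ is uniform on group $t$.

*A low-rank approximation exists.* Expand the product defining $P_t$ and retain the monomials of degree at most $D$. They span a space of dimension at most $(\ell+1)^D$. By Cauchy–Schwarz and Parseval's identity, the discarded part has $\ell_1$ norm at most

$$\Big(\sum_{j>D}\binom\ell j\theta^{2j}\Big)^{1/2}\le\Big(\sum_{j>D}\frac1{j!}\Big)^{1/2}.$$

This is at most $\eta/2$ for some $D=D_\eta$. Multiplying the truncation by $1-\eta$ gives row error at most $\eta/2+\eta+\eta/2=2\eta$.

*Other rows cannot reproduce a row.* Fix $t$ and use the test function $\varphi(\mathbf y)=\sin\langle\mathbf x_t,\mathbf y\rangle$, which is bounded by $1$. Put $\beta=\ell^{-1/2}$. Independence of the coordinates gives

$$\mathbb E_{P_u}\varphi=\operatorname{Im}\prod_l\big(\cos\beta+\mathrm i\,\theta\sigma_{tl}\sigma_{ul}\sin\beta\big)=\varrho\,\sin\big(\psi\langle\mathbf x_t,\mathbf x_u\rangle\big),$$

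where

$$\varrho=(\cos^2\beta+\theta^2\sin^2\beta)^{\ell/2}\to e^{-1/2},\qquad\psi=\ell\arctan(\theta\tan\beta)\to1.$$

Since $e^{-1/2}\sin1>1/2$, for large $\ell$ we have $\mathbb E_{P_t}\varphi\ge1/2$ and $|\mathbb E_{P_u}\varphi|\le\eta/2$ for $u\ne t$.

Take any coefficients $(a_u)_{u\ne t}$ and put $A=\sum_u|a_u|$. The groups are disjoint, and $\varphi$ bounds the error on the cube from below. Hence

$$\Big\|\mathbf S_t^\circ-\sum_{u\ne t}a_u\mathbf S_u^\circ\Big\|\ge\eta(1+A)+(1-\eta)\frac{1-\eta A}2.$$

Replacing the ideal rows by the true rows loses at most $\eta(1+A)/2$, which leaves at least $1/2$. Every row is thus at distance at least $1/2$ from the span of all rows of other types. A set of $n'$ rows covers at most a fraction $n'/n$ of the types. $\square$

**Proof of Theorem 4.** Every positive $N\times N$ matrix arises as $\mathbf G$ with $d=N$. Fix $\eta\in(0,1)$. Independently for each row, draw a fair bit $\xi_i$ and a uniform column $j_i$, and set

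$$G_{ij}=1+\frac{\eta N}{1-\eta}\,\xi_i\,\mathbb 1[j=j_i].$$

With $\mathbf u=\mathbf 1/N$, we have $\mathbf S_i=(1-\eta\xi_i)\mathbf u+\eta\xi_i\mathbf e_{j_i}$. The rank-one matrix $\mathbf T_i=(1-\eta\xi_i)\mathbf u$ has row error $\eta\xi_i$.

Fix a row $i$, the other rows, and the algorithm's random choices. Suppose the algorithm reads $q_i$ entries of row $i$ when $\xi_i=0$. With probability at least $1-q_i/N$ over $j_i$, its run is identical when $\xi_i=1$.

The common output then fails for one of the two values of $\xi_i$. If $\widehat{\mathbf S}_i\ne\mathbf u$, it fails for $\xi_i=0$, where $\mathbf T_i$ is exact. If $\widehat{\mathbf S}_i=\mathbf u$, its error for $\xi_i=1$ is $2\eta(1-1/N)>(2-\varepsilon)\eta$.

Let $\bar q_i$ be the unconditional expected number of entries read in row $i$, so that $\mathbb Eq_i\le2\bar q_i$. Row $i$ then fails with probability at least $1/2-\bar q_i/N$. Since $\sum_i\bar q_i\le N^2/4$, a random row fails with probability at least $1/4$. Some fixed choice of the bits and columns attains this bound. $\square$
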